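\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\type}{\mathsf{type}}
\newcommand{\kind}{\mathsf{kind}}
\newcommand{\ctx}{\;\mathsf{ctx}}
\newcommand{\chk}{\Leftarrow}
\newcommand{\syn}{\Rightarrow}
\newcommand{\rul}[2]{\dfrac{#1}{#2}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{Closures as Applications:\\
A Short Proof that Multi-level Contextual\\ Type Checking is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-level contextual type theory of Boespflug and Pientka extends LF with
meta-variables of every finite level. Its typing rules use two hereditary
substitution operations, single and simultaneous, which call each other.
Decidability of type checking rests on their joint termination.

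We give a simpler proof of decidability. If a closure is read as an application
to a tuple, and a renaming as a variable applied to nothing, the two operations
become one, with a single reduction rule. Its termination follows by structural
induction on a simple type, with no case analysis on levels. The result covers
all judgments, over any finite signature, and does not assume that the given
contexts and types are well typed. The original paper describes simultaneous
substitution, substitution into types and the equality test without printing
their definitions; we take them in the form spelled out here.
\end{abstract}

\section{Introduction}

A checker for dependent types has to substitute terms into types. When only
normal forms are allowed, one substitution can set off others. Consider a
meta-variable $X$ of type $\iota[f{:}\iota\to\iota]$, which stands for a term of
type $\iota$ that may mention $f$. Let us replace $X$ by $f.\,f\,c$ in the
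closure $X[\lambda z.\,g\,z\,z]$. We must apply the postponed substitution
$[\lambda z.\,g\,z\,z/f]$ to $f\,c$. This creates a redex, so we must next
substitute $c$ for $z$, and we arrive at $g\,c\,c$.

Contextual type theory \cite{NPP} treats these two steps as different
operations. Boespflug and Pientka \cite{BP} keep the distinction in their
extension to arbitrarily many levels of variables: a closure starts a
simultaneous substitution and a redex starts a single one. Their main theorem
states that the judgments of this theory are decidable. Since the rules follow
the syntax, the substance of the theorem is that substitution terminates. Their
argument is a nested induction over a large mutually recursive definition, which
branches on levels. It involves types returned alongside terms, a lemma bounding
those types, and an order on types that is tested at each redex. It also
involves extending substitutions under binders by entries with placeholder
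types.

In this paper we use the fact that the two steps in the example are the same
step. In each of them, an abstraction meets a tuple of arguments whose types are
proper parts of its own type. One equation expresses this, and it is the only
reduction rule we need. The termination proof then takes a few lines and uses
none of the devices just listed (Lemma~\ref{lem:term}). Unfolding the definitions
shows that we compute the original operations, with the same domain of definition
(Lemma~\ref{lem:agree}). Decidability follows for every finite signature and all
inputs in the syntax of the theory, well typed or not (Theorem~\ref{thm:main}).
Where \cite{BP} describes a definition without printing it, we write the
definition out and say so.

The proof is self-contained and uses no lemma of \cite{BP}. The reason for
termination, that types shrink at each new redex, is the classical one behind
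hereditary substitution \cite{WCPW}. Our contribution is to organize the
multi-level theory so that this reason applies as directly as it does to plain
LF. Section~\ref{sec:related} says where the ingredients come from.

\section{Language definition}

\subsection{Syntax}\label{sec:syntax}

We recall the language of \cite{BP}, giving names to contextual types,
contextual terms and the entries of a substitution.
\[
\begin{array}{lrcl}
\text{Sorts} & s & ::= & \type \mid \kind\\
\text{Atomic types and kinds} & P,Q & ::= & s \mid \mathbf a \mid P\,(F)\\
\text{Types and kinds} & A,B & ::= & P \mid \Pi x^n{:}U^n.\,B\\
\text{Contextual types} & U^n & ::= & A[\Phi^n]\\
\text{Atomic terms} & R & ::= & x^n[\sigma] \mid \mathbf c \mid R\,(F)\\
\text{Normal terms} & M,N & ::= & R \mid \lambda x^n.\,M\\
\text{Contextual terms} & F^n & ::= & \hat\Phi^n.M\\
\text{Entries} & e^n & ::= & F^n \mid x^n\\
\text{Substitutions} & \sigma,\rho & ::= & \cdot \mid \sigma,e\\
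\text{Contexts} & \Psi,\Phi,\Gamma & ::= & \cdot \mid \Psi,x^n{:}U^n
\end{array}
\]
The superscripts are natural numbers called \emph{levels}. They are part of the
syntax, though we often suppress them. A context declares distinct variables in
order of non-increasing level, and in $\Phi^n$ all these levels are below $n$.
The list of variables declared by $\Phi$ is $\hat\Phi$. They are bound in
$\hat\Phi.M$ and in $A[\Phi]$. We identify expressions up to level-preserving
renaming of bound variables, and always choose bound variables fresh. A signature
$\Sigma$ assigns kinds and types to finitely many constants $\mathbf a$ and
$\mathbf c$.

An entry that is a bare variable is called a \emph{renaming}. A bare variable is
never a term: even at level $0$ a variable occurs in a term as a closure
$x[\cdot]$. The letter $E$ ranges over expressions of all classes.

\subsection{Context operations}

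The chopped context $\Psi|_n$ consists of the declarations of $\Psi$ of level at
least $n$. The merge $\Psi\oplus\Phi$ lists the declarations of both contexts by
non-increasing level. Within each level it puts those of $\Psi$ before those of
$\Phi$ and otherwise keeps their order. Both operations are computable, and we
need to know nothing else about them.

\subsection{Typing rules}

The theory has six judgments:
\[
\Psi\vdash P\syn A,\quad \Psi\vdash R\syn A,\quad
\Psi\vdash A\chk s,\quad \Psi\vdash M\chk A,\quad
\Psi\vdash\sigma\chk\Phi,\quad \Psi\vdash\Phi^n\ctx .
\]
The first two \emph{synthesize} a kind or a type. In each judgment, the
expression just after the turnstile is the \emph{subject}.
Figure~\ref{fig:rules} gives the rules of \cite[Figure~1]{BP} with two
abbreviations. We write $d$ for either sort of constant and $H$ for either $P$
or $R$. We also use an auxiliary judgment $\Psi\vdash e\chk U$ for the premises
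that check an argument or an entry. Inlining its two rules restores the original
ones.

\begin{figure}[t]
\small
\[
\begin{array}{c}
\multicolumn{1}{l}{\textbf{Synthesis}}\\[1ex]
\rul{\Sigma(d)=A}{\Psi\vdash d\syn A}
\qquad
\rul{\Psi(x)=A[\Phi]\quad\Psi\vdash\sigma\chk\Phi}
    {\Psi\vdash x[\sigma]\syn[\sigma]_\Phi A}
\qquad
\rul{\Psi\vdash H\syn\Pi x{:}U.\,B\quad\Psi\vdash F\chk U}
    {\Psi\vdash H\,(F)\syn[F/x]_U B}
\\[3ex]
\multicolumn{1}{l}{\textbf{Normal terms}}\\
\rul{\Psi\vdash R\syn P\quad P\simeq Q}{\Psi\vdash R\chk Q}
\qquad
\rul{\Psi\oplus x^n{:}U\vdash M\chk B}
    {\Psi\vdash\lambda x^n.\,M\chk\Pi x^n{:}U.\,B}
\\[3ex]
\multicolumn{1}{l}{\textbf{Entries}}\\
\rul{\Psi|_n\oplus\Phi\vdash M\chk A}{\Psi\vdash\hat\Phi^n.M\chk A[\Phi^n]}
\qquad
\rul{\Psi(y^n)\simeq U^n}{\Psi\vdash y^n\chk U^n}
\\[3ex]
\multicolumn{1}{l}{\textbf{Substitutions}}\\
\rul{}{\Psi\vdash\cdot\chk\cdot}
\qquad
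\rul{\Psi\vdash\sigma\chk\Phi\quad\Psi\vdash e\chk[\sigma]_\Phi U}
    {\Psi\vdash\sigma,e\chk\Phi,x{:}U}
\\[3ex]
\multicolumn{1}{l}{\textbf{Types and kinds}}\\
\rul{}{\Psi\vdash\type\chk\kind}
\qquad
\rul{\Psi\vdash P\syn\type}{\Psi\vdash P\chk\type}
\\[3ex]
\rul{\Psi|_n\oplus\Phi\vdash A\chk\type\qquad\Psi\vdash\Phi^n\ctx\qquad
     \Psi\oplus x^n{:}A[\Phi^n]\vdash B\chk s}
    {\Psi\vdash\Pi x^n{:}A[\Phi^n].\,B\chk s}
\\[3ex]
\multicolumn{1}{l}{\textbf{Contexts}}\\[1ex]
\rul{}{\Psi\vdash\cdot\ctx}
\qquad
\rul{k<n\quad\Psi\vdash\Phi^n\ctx\quad
     \Psi|_n\oplus\Phi|_k\oplus\Gamma\vdash A\chk\type\quad
     \Psi|_n\oplus\Phi|_k\vdash\Gamma^k\ctx}
    {\Psi\vdash(\Phi,x^k{:}A[\Gamma^k])^n\ctx}
\end{array}
\]
\caption{Typing rules}\label{fig:rules}
\end{figure}

The substitutions $[F/x]_U$ and $[\sigma]_\Phi$ are partial operations, defined
in Section~\ref{sec:sub}. A rule applies only when the substitutions in it are
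defined.

\subsection{Properties}\label{sec:eq}

The relation $\simeq$ is described in \cite{BP} as syntactic equality up to
$\eta$-contraction of the entries of substitutions. We make this precise as
follows. An entry $e$ \emph{expands} a variable $x$ of the same level if $e=x$,
or if
\[
e=(y_1,\dots,y_m).\,\lambda y_{m+1}\dots\lambda y_r.\;
x[e_1,\dots,e_m]\,(e_{m+1})\cdots(e_r),
\]
where $x$ is none of the $y_i$ and each $e_i$ expands $y_i$. To \emph{contract}
an expression, traverse it from the root, and whenever an entry of a substitution
expands a variable, replace the entry by that variable. We put $E\simeq E'$ if
$E$ and $E'$ have the same contraction. The next lemma is all that we use about
$\simeq$.

\begin{lemma}[Equality]\label{lem:eq}
The relation $\simeq$ is decidable.
\end{lemma}
\begin{proof}
An entry can expand only its head variable. Whether it does so depends on its
outer shape and on the same question for smaller entries. Hence contractions are
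computable, and we compare them up to renaming of bound variables.
\end{proof}

\subsection{Hereditary Substitution}\label{sec:sub}

As in \cite{BP}, the index of a substitution is first erased to an
\emph{approximation}, by replacing each atomic type or kind in it by its head
$a$. Types, contextual types and contexts erase respectively to
\[
\alpha,\beta ::= a\mid u\to\alpha,\qquad\quad
u ::= \alpha[\phi],\qquad\quad
\phi,\gamma ::= \cdot\mid\phi,x^n{:}u,
\]
with $\Pi$ becoming $\to$. So $[F/x]_U$ and $[\sigma]_\Phi$ mean $[F/x]_u$ and
$[\sigma]_\phi$, where $u$ and $\phi$ are the erasures of $U$ and $\Phi$.

\paragraph{Closures as applications}
We use one notation for the two right-hand columns of this table.
\[
\begin{array}{ll|l|l}
 & & \text{for closures }(m\ge0) & \text{for functions }(m=1)\\ \hline
\text{abstraction} & \vec y.N & (y_1,\dots,y_m).N & \lambda y_1.\,N\\
\text{tuple} & \tup{\vec e\,} & [e_1,\dots,e_m] & (e_1)\\
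\text{arrow} & \vec u\to\alpha & \alpha[y_1{:}u_1,\dots,y_m{:}u_m] & u_1\to\alpha
\end{array}
\]
A \emph{spine} $S$ is a list of tuples. An atomic term
$x[\sigma]\,(F_1)\cdots(F_r)$ is then a variable followed by a spine of $r+1$
tuples, and a renaming is a variable followed by the empty spine. Both have the
form $x\,S$.

\paragraph{Substitution with one reduction rule}
An \emph{environment} $\theta$ is a finite set of assignments $x\mapsto e:u$ to
distinct variables. Its restriction to the variables of level at least $k$ is
$\theta|_k$. We write $\{\vec y\mapsto\vec e:\vec u\}$ for the environment with
assignments $y_i\mapsto e_i:u_i$. It is defined when the three lists have the
same length and agree, place by place, in the levels they record.

Equations \eqref{eq:hit} and \eqref{eq:cong} define the \emph{traversal}
$\theta E$. Equations \eqref{eq:stop} and \eqref{eq:beta} define the
\emph{instantiation} $t\bullet_w S$ of an entry or normal term $t$ at an
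approximation $w$, which is of the form $u$ or $\alpha$.
\begin{align}
\theta(x\,S) &= e\bullet_u\theta S
  &&\text{if }(x\mapsto e:u)\in\theta \label{eq:hit}\\
\theta\bigl(C(E_1,\dots,E_r)\bigr) &= C(\theta'E_1,\dots,\theta'E_r)
  &&\text{if \eqref{eq:hit} does not apply} \label{eq:cong}\\[1ex]
t\bullet_w S &= t\,S
  &&\text{if $S$ is empty or $t$ is a bare variable} \label{eq:stop}\\
(\vec y.N)\bullet_{\vec u\to\alpha}\tup{\vec e\,}\,S
  &= \bigl(\{\vec y\mapsto\vec e:\vec u\}N\bigr)\bullet_\alpha S
  \label{eq:beta}
\end{align}
In \eqref{eq:hit}, $\theta S$ is computed entry by entry. Equation
\eqref{eq:cong} is the usual congruence schema, in which $C$ is any production of
the grammar. There $\theta'=\theta|_k$ if $C$ builds a contextual term or
contextual type of level $k$, and $\theta'=\theta$ otherwise. Evaluation is
strict, and it fails if no equation applies or a required environment is
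undefined. At most one equation applies to each call, so results are unique.

\paragraph{Single and simultaneous substitutions}
To check that we are deciding the original judgments, we recall the original
operations. Let $\xi$ be $[F/x]_u$ or $[\sigma]_\phi$. The first assigns $F:u$ to
$x$. The second assigns to the $i$th variable of $\phi$ the $i$th entry of
$\sigma$ and the $i$th approximation of $\phi$. Lengths and levels must match.
On an atomic term, $\xi$ returns an atomic term or a pair $M:\alpha$, and
$\alpha$ is discarded where a normal term is expected. The operation commutes
with the constructors, with the following exceptions.
\begin{itemize}
\item[(a)] If $\xi$ assigns $\hat\Gamma.N:\alpha[\gamma]$ to $x$, then
$\xi(x[\rho])=([\xi\rho]_\gamma N):\alpha$, where the variables of $\gamma$ are
identified with $\hat\Gamma$. If it assigns a variable $y$ to $x$, then
$\xi(x[\rho])=y[\xi\rho]$. A renaming $x$ is replaced by the entry assigned to
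$x$, if there is one.
\item[(b)] If $\xi R=(\lambda y.\,N):u\to\beta$, then
$\xi(R\,(F))=([\xi F/y]_uN):\beta$, provided that $u\to\beta$ occurs in the index
of $\xi$. If $\xi R$ is a pair of any other form, $\xi(R\,(F))$ is undefined.
\item[(c)] A single substitution for $x^n$ skips contextual terms and contextual
types of level above $n$. It processes a context from the right and stops at the
first declaration of level above $n$.
\item[(d)] On entering a contextual term or contextual type of level $k$, a
simultaneous substitution is chopped to its assignments of level at least $k$.
Under a binder $y$ whose level is below that of its domain, it is extended by the
assignment of $y$ to itself, with a placeholder for the approximation.
\end{itemize}
For single substitution into terms, substitutions and contexts, this summarizes
the equations printed in \cite[Section~2.5]{BP}. The equations for types and for
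simultaneous substitution are deferred there to an appendix that the arXiv
version does not contain. For these, (a)--(d) follow the description in the text
and the use made of them in the proofs in the arXiv source file.

\paragraph{Properties of substitutions}
Neither of the next two lemmas has a typing hypothesis.

\begin{lemma}[Termination]\label{lem:term}
Every instantiation $t\bullet_wS$ and every traversal $\theta E$ halts, with a
result or with failure.
\end{lemma}
\begin{proof}
Equations \eqref{eq:hit} and \eqref{eq:cong} pass once over $E$ and never add an
assignment to the environment. So a traversal consists of this finite pass and
at most one call to $\bullet_u$ for each variable occurrence in $E$, with $u$
stored in $\theta$. Therefore:
\begin{equation}
\text{if $\bullet_u$ always halts for each $u$ stored in $\theta$, then
$\theta E$ halts for every $E$.}\tag{$*$}
\end{equation}
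We show that $\bullet_w$ always halts, by structural induction on $w$. Only
\eqref{eq:beta} makes further calls, and there $w=\vec u\to\alpha$. The traversal
of $N$ halts by $(*)$ and the induction hypothesis for the $u_i$. The call to
$\bullet_\alpha$ halts by the induction hypothesis for $\alpha$. This completes
the induction, and now $(*)$ applies to every $\theta$.
\end{proof}

\begin{lemma}[Agreement]\label{lem:agree}
Let $\xi$ be a single or simultaneous substitution, and let $\theta$ consist of
its assignments other than those with a placeholder. Then $\xi E$ is defined if
and only if $\theta E$ is. The results are equal once any returned approximation
is discarded.
\end{lemma}
\begin{proof}
Each direction is an induction on the length of the successful computation, for
all $\xi$ and $E$. It suffices to see that the two definitions build their
results in the same way from corresponding subcomputations.

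Suppose that \eqref{eq:hit} does not apply. Then both sides rebuild $E$ from its
parts. An omitted assignment of $y$ to itself leaves $y$ in place, as does
\eqref{eq:cong}, and the chopping in (d) is the passage to $\theta|_k$. For a
single substitution for $x^n$, the environment $\theta|_k$ is $\theta$ if
$k\le n$ and is empty if $k>n$. This gives (c), because the empty environment
changes nothing and contexts are sorted.

Suppose that $E=x\,S$ and $(x\mapsto e:u)\in\theta$. If $S$ is empty or $e$ is a
variable, both sides substitute into $S$ and put $e$ in front. Otherwise
$E=x[\rho]\,(F_1)\cdots(F_r)$, $e=\hat\Gamma.N$ and $u=\alpha_0[\gamma]$. Unfold
(a) once and (b) $r$ times. We find that $\xi E$ is defined, with result $M_r$,
exactly when $\rho'=\xi\rho$ and all $F_i'=\xi F_i$ are defined and, for
$1\le i\le r$,
\[
M_0=[\rho']_\gamma N,\qquad
M_{i-1}=\lambda y_i.\,N_i,\qquad
\alpha_{i-1}=u_i\to\alpha_i,\qquad
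M_i=[F_i'/y_i]_{u_i}N_i .
\]
The proviso in (b) always holds, since every $\alpha_i$ occurs in $\alpha_0$. On
the other side, unfold \eqref{eq:hit} once, \eqref{eq:beta} $r+1$ times and then
\eqref{eq:stop}, which cannot apply earlier because no $M_i$ is a bare variable.
This gives the same conditions and the same result, with each substitution
replaced by its environment.
\end{proof}

\begin{theorem}[Decidability of Type Checking]\label{thm:main}
With equality and substitution as specified in Sections \ref{sec:eq} and
\ref{sec:sub}, each of the six judgments is decidable, for every finite signature
and arbitrary expressions of the syntax of Section~\ref{sec:syntax}. A
synthesized type or kind is unique and can be computed when it exists.
\end{theorem}
\begin{proof}
We prove both claims, for the auxiliary judgment as well, by induction on the
size of the subject, with all other inputs arbitrary. The rules of
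Figure~\ref{fig:rules} have three properties.
\begin{enumerate}
\item The form of the judgment, the shape of the subject and, for $A\chk s$, the
sort $s$ leave at most one rule.
\item The subject of each typing premise is a proper subexpression of the subject
of the conclusion.
\item Read from left to right, a rule determines the other inputs of each
premise, and any type that it synthesizes, from the inputs of its conclusion and
the types synthesized by earlier premises. It does so by lookup, matching of
constructors and binders, chopping, merging and substitution.
\end{enumerate}
Each operation in the third item halts with a unique result or with failure. For
substitution this follows from Lemmas \ref{lem:term} and \ref{lem:agree}. The
remaining side conditions are $k<n$ and $\simeq$, and the latter is decidable by
Lemma~\ref{lem:eq}.

The algorithm selects the rule, evaluates its premises in order and computes the
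synthesized type, if any. It rejects if there is no rule or some step fails. It
halts by the second item, and if it accepts it has built a derivation.
Conversely, any derivation ends with the selected rule. By the uniqueness part of
the induction hypothesis, its premises are those that the algorithm examines, up
to the choice of fresh names. That choice is immaterial, because the rules are
invariant under level-preserving permutations of variables. So the algorithm
accepts, and in the case of synthesis it returns the type in that derivation.
\end{proof}

We did not need to know that substitution preserves typing, or that contexts stay
well formed. If a substitution fails, the only candidate rule does not apply, and
rejection is the correct answer.

The theorem also holds if the superscripts on contexts and on lists $\hat\Phi$
are left implicit, so that we ask whether some choice of them gives a derivable
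judgment. Let $L$ exceed the level of every variable in the input and the
signature, and hence in any derivation. Such a superscript is only ever compared
with the level of a variable, or required to equal another superscript. So
capping these superscripts at $L$ preserves derivability, and there are finitely
many choices to try.

\section{Related Work}\label{sec:related}

\paragraph{Contextual type theories}
Nanevski, Pfenning and Pientka \cite{NPP} proved decidability for the two-level
theory by hereditary substitution. The multi-level theory, its approximations and
the theorem are due to Boespflug and Pientka \cite{BP}, whose proof is the only
earlier one for this system that we know of. The passage from termination to
decidability in Theorem~\ref{thm:main} is their argument, written out. Our
simplification lies in the treatment of substitution. Jang et al.\ \cite{Moebius}
later used multi-level contextual types for polymorphic metaprogramming, keeping
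both single and simultaneous substitution.

\paragraph{Hereditary substitution}
The technique comes from Watkins et al.\ \cite{WCPW}, and spine notation from
Cervesato and Pfenning \cite{CP}. The division of labor between a traversal and
an operation that applies a normal form to its arguments is found in Adams
\cite{Adams} and in Keller and Altenkirch \cite{KA}. Their terms have the right
arity or simple type by construction, whereas ours may be ill typed and may
contain renamings, which are not $\eta$-expanded.

Our environments are modeled on the annotated simultaneous substitutions for LF
of Nadathur and Southern \cite[Section~2.1.2]{NS}, who prove termination by
induction on the size of the largest annotation and then on the expression.
McBride \cite{McBride} and Abel \cite{Abel} separate the variables that are being
replaced from those that are only carried under binders. We use the same idea
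when we leave identity assignments out of an environment. None of these works
treats the multi-level theory. The table in Section~\ref{sec:sub} and
Lemma~\ref{lem:agree} are what bring both of its operations within reach of such
methods.

\paragraph{Contextual types as function types}
Trading a dependency on a context for a function type is an old idea. It
underlies Miller's raising \cite{Miller}, and Gabbay and Nanevski \cite{GN}
discuss passing between contextual types and boxed function types. We use the
idea only as a notation for the existing syntax. Tuples are not curried and no
judgment is translated, so there is no translation to be proved sound and
complete for typing.

\section{Conclusion}

Instantiating a closure and contracting a redex are instances of one equation,
and a renaming is a variable with an empty spine. With this reading, levels
affect substitution only by removing assignments from an environment or by
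causing failure, and neither can endanger termination. Decidability of the
multi-level theory then follows from the same short argument as for LF.

We have not reproved the substitution property of \cite{BP}, a separate result
on which decidability does not depend. Its proof there divides into cases
according to levels, and it would be worth examining how many of those cases the
single reduction rule removes.

\end{document}
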